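# A Short Proof of the Prediction Error Rate for Regularized Ensemble Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted combination of expert forecasts should converge as quickly as their plain average when the crowd grows. Su, Guo, and Zhang (2026) establish this for Regularized Ensemble Forecasting: with $k$ experts, the mean squared prediction error exceeds the variance of the outcome by $\mathcal O(1/k)$. Their argument constructs auxiliary weights and imports a limit theorem for order statistics. We give a short, self-contained proof that needs neither. Optimality bounds the fitted variance term directly in terms of the expert nearest the population mean, and a symmetry argument bounds that expert's deviation. The proof covers all four specifications in the original theorem. It also removes the smoothness and quantile-tail assumptions, as well as the logarithmic factors in the conditions on the tuning parameter.

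*Key words:* forecast combination; regularization; prediction error; order statistics

## 1. Introduction

A decision maker who receives several forecasts of one quantity must choose how much to trust each. Equal weighting is a demanding benchmark, because estimating weights adds noise (Smith and Wallis 2009). Alternatives draw on the experts' past errors (Bates and Granger 1969, Soule et al. 2024) or discount the most extreme current forecasts (Jose and Winkler 2008).

Su et al. (2026) use both kinds of information in their Regularized Ensemble Forecasting (REF) method. Its weights minimize a transformed variance term, computed from current forecasts, plus a penalty for departing from historically informed prior weights. Their Theorem 1 shows that, for two transformations and two penalties, REF matches the $1/k$ rate of equal weighting.

Their proof is the only earlier one we know. It builds a comparison vector that places most of the weight on the expert nearest the population mean and spreads the remainder so that the entropy penalty stays finite. It then computes the expected variance term of this vector, bounds two penalty differences, and treats four cases. Its probabilistic input is Corollary 1(iii) of Garg et al. (2017), which is proved by a quantile substitution, integration by parts, and an approximate-identity argument. That result is the source of the assumptions on the derivatives of the density and of the quantile function.

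We replace these steps with two observations. For the entropy penalty, no comparison vector is needed: averaging the first-order conditions gives the required bound. The remaining $L^2$ penalty is bounded, so it allows comparison with a single expert. For the probabilistic step, it suffices to know that two specified members of a continuous i.i.d. sample of size $k+1$ are the two smallest with probability $1/\binom{k+1}{2}$.

Several ingredients are borrowed. From Su et al. (2026) we retain the focus on the nearest expert, the comparison of objective values in the $L^2$ case, and the closing use of the Cauchy–Schwarz inequality. Our entropy calculation is a weighted form of the standard duality-gap calculation for logarithmic barriers (Boyd and Vandenberghe 2004, Section 11.2). The symmetry identity reflects the distribution-free law of the probability below an order statistic (Wilks 1941), a standard tool for nearest-neighbor distances (Biau and Devroye 2015). These citations give credit only, and every step is proved below.

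The paper makes two contributions. The main one is a complete proof of the REF rate from two lemmas of a few lines each. The second is a by-product: the same lines prove the theorem under weaker assumptions on both the forecasts and the tuning parameter.

## 2. The REF Method and Its Prediction Error

This section recalls the estimator, states the theorem, and gives an example at the boundary of its assumptions.

### 2.1. The Framework

There are $k\ge2$ forecasts $\mu_1,\ldots,\mu_k$ of an outcome $y$, with common mean $\mathbb E[\mu]$. Write $X_i=|\mu_i-\mathbb E[\mu]|$. Fix a tuning parameter $\lambda>0$ and prior weights $s_i>0$ with $\sum_i s_i=1$. Both may depend on $k$. The REF weights of Su et al. (2026) are

$$
\boldsymbol w^*\in\arg\min_{\boldsymbol w}\left[f\Big(\sum_{i=1}^k w_i^2X_i^2\Big)+\lambda\Phi(\boldsymbol w)\right]
\quad\text{subject to}\quad \sum_{i=1}^k w_i=1,\quad w_i\ge0. \tag{1}
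$$

The transformation is $f(x)=x$ or $f(x)=\log x$, and the penalty is one of

$$
\Phi_{L^2}(\boldsymbol w)=\sum_{i=1}^k(w_i-s_i)^2,
\qquad
\Phi_{\mathrm{Ent}}(\boldsymbol w)=\sum_{i=1}^k s_i\log(1/w_i).
$$

The entropy penalty equals $+\infty$ when some $w_i=0$. If all $X_i>0$, the objective is lower semicontinuous on the compact simplex, so a minimizer exists. If there are several, $\boldsymbol w^*$ may be any measurable choice based on the forecasts.

We denote the fitted variance term and the smallest deviation by

$$
V=\sum_{i=1}^k w_i^{*2}X_i^2,\qquad M=\min_{1\le i\le k}X_i .
$$

### 2.2. Theoretical Properties

Let $\sigma_0^2$ and $\sigma_y^2$ be the variances of a single forecast and of $y$. Assumptions 1 and 2 are stated in Appendix A.1, where we check that they follow from those of Su et al. (2026). Under Assumption 1, equal weighting has mean squared prediction error (MSPE) $\sigma_0^2/k+\sigma_y^2$. REF attains this rate as well.

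**Theorem 1.** *Under Assumptions 1 and 2, for each of the four choices of $(f,\Phi)$,*

$$
\mathbb E\Big(\sum_{i=1}^k w_i^*\mu_i-y\Big)^2=\mathcal O(1/k)+\sigma_y^2
\qquad\text{as }k\to\infty,
$$

*uniformly in the prior weights.*

Appendix A.2 contains the entire proof. It shows that $V$ obeys the deterministic bounds in Table 1 and that $\mathbb E[M^2]=\mathcal O(1/k^2)$. The theorem follows because the excess MSPE is at most $k\,\mathbb E[V]$.

**Table 1.** Conditions on $\lambda$ and bounds on the fitted variance term.

| Specification | Condition in Su et al. (2026) | Condition here | Bound from Lemma 1 |
|---|---|---|---|
| Identity-$L^2$ | $\lambda=\mathcal O(1/k^2)$ | $\lambda=\mathcal O(1/k^2)$ | $V\le M^2+2\lambda$ |
| Identity-Entropy | $\lambda=\mathcal O(1/(k^2\log k))$ | $\lambda=\mathcal O(1/k^2)$ | $V\le M^2+\lambda/2$ |
| Log-$L^2$ | $\lambda=\mathcal O(1)$ | $\lambda=\mathcal O(1)$ | $V\le e^{2\lambda}M^2$ |
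| Log-Entropy | $\lambda=\mathcal O(1/\log k)$ | $\limsup_k\lambda<2$ | $(1-\lambda/2)V\le M^2$ |

**Remark 1.** The factors of $\log k$ in the original conditions pay for the entropy penalty of the comparison vector, whose small entries are of order $1/k^2$. They disappear here because that vector is never constructed.

### 2.3. Illustrative Example: The Log-Entropy Model at $\lambda=2$

The following example is not needed for Theorem 1. It shows that the condition $\limsup_k\lambda<2$ cannot be relaxed to $\lambda\le 2$.

Take $f=\log$, $\Phi=\Phi_{\mathrm{Ent}}$, and $\lambda=2$. The multiplier $\gamma=2-\lambda$ in the first-order condition (5) of Appendix A.2 vanishes, and that condition becomes $w_i^{*2}X_i^2=s_iV$. These are the risk-budgeting equations of portfolio theory (Roncalli 2013), and they give

$$
w_i^*=\frac{\sqrt{s_i}/X_i}{\sum_{l=1}^k\sqrt{s_l}/X_l}.
$$

Fix $k$ and let $s_1\to1$. The ensemble converges almost surely to $\mu_1$, and its distance from $\mathbb E[\mu]$ never exceeds $\max_iX_i$. By dominated convergence, its MSPE tends to $\sigma_0^2+\sigma_y^2$. Hence, for every $k$, some choice of positive prior weights yields an excess MSPE of at least $\sigma_0^2/2$.

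## 3. Conclusions

The $\mathcal O(1/k)$ guarantee for REF rests on two elementary facts. The optimization keeps the fitted variance term within a constant multiple of $M^2+1/k^2$, and symmetry shows that $M^2$ has mean $\mathcal O(1/k^2)$. Like the original theorem, ours concerns weights computed around the population mean $\mathbb E[\mu]$. In applications this center is replaced by the sample mean, which makes the deviations dependent. Extending the guarantee to that version is a natural next question.

## A. Appendix

### A.1. Technical Assumptions

**Assumption 1.** The forecasts are i.i.d. copies of a random variable $\mu$ with $\mathbb E[\mu]=\mathbb E[y]$, and $\sigma_0^2$ and $\sigma_y^2$ are finite. Moreover:

- (a) The vector $(\mu_1,\ldots,\mu_k)$ is independent of $y$.
- (b) The distribution function $R$ of $X=|\mu-\mathbb E[\mu]|$ is continuous, and there is $c>0$ such that $R(t)\ge ct$ for $0\le t\le1$.

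**Assumption 2.** The tuning parameter satisfies:

- (i) $\lambda=\mathcal O(1/k^2)$ if $f(x)=x$, with either penalty;
- (ii) $\lambda=\mathcal O(1)$ if $f=\log$ and $\Phi=\Phi_{L^2}$;
- (iii) $\limsup_{k\to\infty}\lambda<2$ if $f=\log$ and $\Phi=\Phi_{\mathrm{Ent}}$.

Both assumptions follow from those of Su et al. (2026). For Assumption 2, this is visible in Table 1. Assumption 1 differs from theirs only in part (b), where they require, among other things, that $X$ have a density $r$ that is continuous and positive at $0$. In that case $R(t)/t$ is continuous and positive on $(0,1]$ and tends to $r(0)>0$ as $t\downarrow0$, so its infimum $c$ is positive. Theorem 1 therefore contains their theorem in full.

### A.2. Proof of Theorem 1

Since $R$ is continuous, almost surely all $X_i>0$, and hence $V>0$. We work on this event. The first lemma is deterministic.

**Lemma 1.** *Every solution of (1) satisfies*

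$$
f(V)\le f(M^2)+2\lambda\qquad\text{if }\Phi=\Phi_{L^2}, \tag{2}
$$

$$
V\le M^2+\frac{\lambda}{2f'(V)}\qquad\text{if }\Phi=\Phi_{\mathrm{Ent}}. \tag{3}
$$

*Proof.* Choose $j$ with $X_j=M$. For the $L^2$ penalty, compare $\boldsymbol w^*$ with placing all weight on expert $j$:

$$
f(V)\le f(V)+\lambda\Phi_{L^2}(\boldsymbol w^*)\le f(M^2)+\lambda\Big(1-2s_j+\sum_i s_i^2\Big)\le f(M^2)+2\lambda. \tag{4}
$$

The entropy penalty forces all $w_i^*>0$, so the partial derivatives of the objective at $\boldsymbol w^*$ equal a common Lagrange multiplier:

$$
\gamma=2f'(V)\,w_i^*X_i^2-\lambda s_i/w_i^*,\qquad i=1,\ldots,k. \tag{5}
$$

Averaging (5) with weights $w_i^*$ gives $\gamma=2f'(V)V-\lambda$. Taking $i=j$ gives $\gamma\le2f'(V)M^2$. Since $f'(V)>0$, this proves (3). $\square$

The second lemma does not involve the weights.

**Lemma 2.** *Under Assumption 1, for every $k\ge2$,*

$$
\mathbb E[M^2]\le\frac{2(1+\sigma_0^2)}{c^2\,k(k+1)}.
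$$

*Proof.* Let $N=\min(X_2,\ldots,X_k)$. If $N\le1$, then $cM\le cN\le R(N)$. If $N>1$, then $c\le R(1)\le R(N)$ and $M\le X_1$. In both cases,

$$
c^2M^2\le(1+X_1^2)\,R(N)^2. \tag{6}
$$

The two factors on the right are independent, and the first has mean $1+\sigma_0^2$. For the second, draw two further independent copies $X',X''$ of $X$. Then $\mathbb E[R(N)^2]=\mathbb P(X'\le N,\ X''\le N)$ is the probability that $X'$ and $X''$ are the two smallest of the $k+1$ variables $X_2,\ldots,X_k,X',X''$. Ties have probability zero and all pairs are equally likely, so this probability is $1/\binom{k+1}{2}$. Taking expectations in (6) gives the claim. $\square$

*Proof of Theorem 1.* Substituting $f(x)=x$ and $f(x)=\log x$ into Lemma 1 gives the last column of Table 1. By Assumption 2, there is thus a constant $C$, depending only on the sequence of tuning parameters, such that

$$
V\le C\,(M^2+1/k^2)\qquad\text{for all large }k.
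$$

Lemma 2 then yields $\mathbb E[V]=\mathcal O(1/k^2)$.

Put $D=\sum_i w_i^*(\mu_i-\mathbb E[\mu])$. The Cauchy–Schwarz inequality gives $D^2\le kV$. As a function of the forecasts, $D$ is independent of $y-\mathbb E[\mu]$, which has mean zero and variance $\sigma_y^2$. Therefore

$$
0\le\mathbb E\Big(\sum_{i=1}^k w_i^*\mu_i-y\Big)^2-\sigma_y^2=\mathbb E[D^2]\le k\,\mathbb E[V]=\mathcal O(1/k).
$$

None of the constants depends on the prior weights. $\square$
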